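# Tilting in all directions at once: sharp sample sizes for weighted empirical approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples from an unknown distribution on $\mathbb R^d$ can be reweighted to approximate its exponential tilts. A tilt chosen in advance is approximated well once the sample size $n$ is much larger than the second moment $M_\theta$ of its normalized weights. We ask how many samples are needed when the tilt may depend on the data, so that all tilts with $M_\theta\le m$ must be accurate together. Along a fixed line, order $m$ samples suffice. On a convex body, the extra factor is the logarithm of the expected number of vertices of a random polytope. For log-concave distributions in dimension $d\ge2$ the extra factor is polynomial: the worst-case threshold has exact order $(m/\log m)^{2d/(d+1)}$. This loss is caused by the estimator. Winsorizing $O(d\log n)$ weights gives accuracy with order $m\log m$ samples for every distribution, and no estimator improves on this in the worst case.

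## 1. INTRODUCTION

An exponential tilt moves the mass of a distribution towards outcomes of interest. It is used in rare event simulation, in stress testing, and to impose views on a financial model [Meu08]. For a random vector $X$ with law $\mu$ on $\mathbb R^d$, put
$$
Z(\theta)=\mathbb E[e^{\theta^TX}],\qquad W_\theta(x)=\frac{e^{\theta^Tx}}{Z(\theta)},\qquad M_\theta=\mathbb E[W_\theta(X)^2]=\frac{Z(2\theta)}{Z(\theta)^2},
$$
with $M_\theta=\infty$ if $Z(2\theta)=\infty$. The tilted vector $X_\theta$ has law $W_\theta\,d\mu$. Given independent copies $X_1,\dots,X_n$ of $X$, its reweighted empirical estimator $R_{n,\theta}$ has the random law
$$
\mathbb P[R_{n,\theta}\in A]=\frac{\sum_{i=1}^n e^{\theta^TX_i}\mathbf 1_{X_i\in A}}{\sum_{i=1}^ne^{\theta^TX_i}}.
$$

Iyer et al. [IMG+25] study this estimator along a prescribed sequence of tilts. They give $M_{\theta_n}/n\to0$ as a criterion for accuracy, and show that it is sharp for bounded vectors under a regular variation assumption. Mandal et al. [MGG+26] show that the estimator is asymptotically minimax for a fixed tilt.

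In applications the tilt is often computed from the sample, for instance to match a moment constraint or to find the most damaging direction of stress. A guarantee that covers every such choice has to hold for all tilts together. We therefore ask: **how many samples make $R_{n,\theta}$ accurate simultaneously for all $\theta$ with $M_\theta\le m$, and can another estimator manage with fewer?**

Let $\mathsf{KS}(U,V)=\sup_H|\mathbb P[U\in H]-\mathbb P[V\in H]|$, where $H$ ranges over closed half-spaces. This is the largest Kolmogorov–Smirnov distance between one-dimensional projections. We study
$$
\mathcal E_{n,m}=\sup_{\theta\in\Theta_m}\mathsf{KS}(R_{n,\theta},X_\theta),\qquad \Theta_m=\{\theta\in\mathbb R^d:M_\theta\le m\}.
$$
For any other family of estimators $\hat P=(\hat P_\theta)$, we define $\mathcal E_{n,m}(\hat P)$ in the same way. Our results are as follows.

(a) Along a fixed line, $n\gg m$ suffices for every law. Over all directions, there is a bounded law for which no sample size suffices.

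(b) For densities comparable to the uniform density on a convex body, we find the order of the minimax error and show that $R_{n,\theta}$ attains it.

(c) For log-concave laws, $R_{n,\theta}$ is uniformly accurate if and only if $n\gg(m/\log m)^{2d/(d+1)}$. This is our main result.

(d) A winsorized estimator is accurate for every law when $n\gg m\log m$, and this order is optimal. Thus $R_{n,\theta}$ is polynomially suboptimal on log-concave laws.

Earlier sample size results for importance sampling, such as [APSS17, CD18, BS26], concern one target. The bounds of [CMM10] are uniform over test functions, for one weight function. Classical results on the empirical moment generating function, such as [Feu89], are uniform over a fixed compact set of tilts. We know of no previous sharp bound over the growing sets $\Theta_m$.

Part (b) uses the cap coverings of Bárány and Larman [BL88]. In part (d), the truncation of weights comes from [Ion08], and the analysis follows work on trimmed means [LM21, OR23]. The main new tool, needed for (c), is a sharp tail bound for $\sup_{\theta\in\Theta_m}W_\theta(X)$.

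Sections 2–5 treat (a)–(d) in turn. Appendix A collects auxiliary results, and Appendices B–E contain the proofs.

**Notation.** Positive constants $c,C,C_1,m_0$ depend only on $d$, unless they are called absolute. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\gg b$ for $a/b\to\infty$. The empirical measure is $\mu_n$, and $\mu(g)=\int g\,d\mu$. We count $\mathbb R^d$ and $\emptyset$ as half-spaces. A dyadic number is an element of $\{1,2,4,\dots\}$. A law is log-concave if it has a log-concave Lebesgue density. Throughout,
$$
\gamma=\frac{d-1}{d+1},\qquad N(m)=\Big(\frac m{\log m}\Big)^{1+\gamma}=\Big(\frac m{\log m}\Big)^{\frac{2d}{d+1}}.
$$

## 2. TILTING ALONG A FIXED LINE

If the direction is prescribed, the amount of tilt can be chosen from the data at no extra cost.

**Proposition 1.** *For every law on $\mathbb R^d$, every unit vector $u$ and all $m,n\ge1$,*
$$
\mathbb E\sup_{\theta\in\Theta_m\cap\mathbb Ru}\mathsf{KS}(R_{n,\theta},X_\theta)\le C\sqrt{m/n}.
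$$

In particular, $\mathbb E[\mathcal E_{n,m}]\le C\sqrt{m/n}$ when $d=1$. No distribution-free bound exists in two dimensions.

**Proposition 2.** *There is a law on $[0,1]^2$ for which $\mathcal E_{n,34}\to1$ almost surely as $n\to\infty$.*

The example has the form $X=(U,U^2)$, so the failure already occurs when a bounded random variable is tilted to adjust its mean and variance. Both propositions are proved in Appendix B. From now on, $d\ge2$.

## 3. TILTING ON A CONVEX BODY

Let $K\subset\mathbb R^d$ be a convex body with uniform law $\lambda$. Let $\mathcal P_K$ be the set of laws whose density with respect to $\lambda$ lies in $[1/2,2]$. Denote by $v_K(m)$ the expected number of vertices of the convex hull of $m$ independent points with law $\lambda$.

**Theorem 1.** *For every convex body $K$ and all integers $m\ge m_0$ and $n\ge1$,*
$$
\inf_{\hat P}\sup_{\mu\in\mathcal P_K}\mathbb E[\mathcal E_{n,m}(\hat P)]\ \asymp\ \sup_{\mu\in\mathcal P_K}\mathbb E[\mathcal E_{n,m}]\ \asymp\ \min\left\{1,\sqrt{\frac{m\log v_K(m)}{n}}\right\}.
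$$

The constants do not depend on $K$, and the boundary of $K$ need not be regular. Roughly speaking, a tilt with $M_\theta\asymp m$ is concentrated on a cap of measure about $1/m$. There are about $v_K(m)$ essentially different caps of this size, and the largest of their errors produces the logarithm.

For example, $v_K(m)$ has order $(\log m)^{d-1}$ for a fixed polytope and $m^\gamma$ for a ball [BL88]. The threshold is therefore $m\log\log m$ for a cube and $m\log m$ for a ball. Theorem 1 is proved in Appendix C.

## 4. TILTING LOG-CONCAVE RANDOM VECTORS

Theorem 1 might suggest that log-concave laws also need only a logarithmic factor. This is false.

**Theorem 2.**

(a) *For $3\le m\le n\le m^3$,*
$$
\sup_{\mu\text{ log-concave}}\mathbb E[\mathcal E_{n,m}]\ \asymp\ \min\left\{1,\sqrt{N(m)/n}\right\}.
$$

(b) *For any sequence $m_n\ge3$, the quantity $\sup_{\mu\text{ log-concave}}\mathbb E[\mathcal E_{n,m_n}]$ tends to $0$ if and only if $n/N(m_n)\to\infty$. It tends to $1$ if $n/N(m_n)\to0$.*

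(c) *Let $\omega(m)\to\infty$ arbitrarily slowly. There are a single compactly supported, rotation invariant log-concave law and sequences $m_j\to\infty$ and $n_j\ge N(m_j)/\omega(m_j)$ such that $\mathbb E[\mathcal E_{n_j,m_j}]\to1$.*

The exponent is $4/3$ in the plane and $3/2$ in three dimensions, and it increases to $2$ with $d$.

The following example explains it. Take the uniform law on the unit ball, and let its density continue through a thin outer shell of width $s/\beta$, decaying there at exponential rate $2\beta$. Tilts of length $\beta$ have $M_\theta\asymp s\beta^{(d+1)/2}$, so the shell increases $M_\theta$ only by a factor $s$. A sample point falls in the outermost layer of the shell with probability about $e^{-2s}/\beta$. Once $\theta$ is aimed at that point, its weight is about $e^s\beta^{(d+1)/2}$. Such a point can be both present in the sample and heavier than all the others together as long as $n\ll\beta^d$. Near this threshold $s\asymp\log\beta$, and then $\beta^d\asymp N(M_\theta)$.

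The harder task is to show that no log-concave law is worse. For this we bound the envelope $W^*(x)=\sup_{\theta\in\Theta_m}W_\theta(x)$.

**Proposition 3.** *If $X$ is log-concave and $t\ge m\ge3$, then*
$$
\mathbb P[W^*(X)>t]\le\frac C{t^2}\left[\Big(\frac m{\log(et/m)}\Big)^{1+\gamma}+m^{2-2/d}(\log t)^{d+1}\right].
$$

Since $2-2/d<1+\gamma$, the second term has lower order when $t$ is polynomial in $m$.

Here is an overview of the proof. Consider the set where the largest weight produced by tilts of length about $\beta$ is close to $t$. Within a bounded region, this set has volume $O(1/\beta)$, and it is covered by $O(\beta^{(d-1)/2})$ small pieces, on each of which one tilt is nearly maximal. Balancing the two resulting probability bounds gives the exponent $1+\gamma$. The logarithmic gain comes from the fact that the Hellinger affinity between $X$ and $X_{2\theta}$ equals $M_\theta^{-1/2}$. The details are in Appendix D.

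## 5. TILTING WITH WINSORIZED WEIGHTS

In Proposition 2 and Theorem 2, a single observation causes the failure. This suggests a repair. For $1\le k\le n$, define $R^{(k)}_{n,\theta}$ by lowering the $k$ largest of the weights $e^{\theta^TX_i}$ to the $k$-th largest, and then normalizing. This requires no knowledge of $Z(\theta)$ or $M_\theta$. Let
$$
V_n=\sum_{i=1}^n\mathbb P[X_i\notin\operatorname{conv}(X_1,\dots,X_{i-1})]\in[1,n]
$$
be the expected number of times that the convex hull of the sample grows.

**Theorem 3.**

(a) *There is an absolute constant $C$ with the following property. For any law on $\mathbb R^d$ and any $\delta\in(0,1)$, if $C\big(d\log(eV_n)+\log(1/\delta)\big)\le k\le n$, then with probability at least $1-\delta$,*
$$
\mathsf{KS}(R^{(k)}_{n,\theta},X_\theta)\le6\sqrt{kM_\theta/n}\qquad\text{for all $\theta$ with }M_\theta<\infty.
$$

(b) *If $m\ge m_0$ and $n\le cm\log m$, then for every estimator $\hat P$ there is a convex body whose uniform law gives $\mathbb E[\mathcal E_{n,m}(\hat P)]\ge c$.*

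Since $V_n\le n$, we may always take $\delta=1/n$ and $k$ of order $d\log n$. All tilts in $\Theta_m$ are then accurate when $n\gg m\log m$. By (b), this is the optimal order both for log-concave laws and for arbitrary laws. The proof is in Appendix E.

## 6. CONCLUSION

We determined the worst-case number of samples needed to approximate all tilts with $M_\theta\le m$ at once.

| Class of laws, $d\ge2$ | Reweighted estimator | Best estimator |
|---|---|---|
| $\mathcal P_K$ | $m\log v_K(m)$ | $m\log v_K(m)$ |
| Log-concave | $(m/\log m)^{2d/(d+1)}$ | $m\log m$ |
| Arbitrary | no finite bound | $m\log m$ |

We have not tracked the dependence on $d$ in Theorems 1 and 2, so they do not cover a dimension growing with $m$. We also do not know whether one fixed log-concave law can require order $N(m)$ samples for every large $m$.

## Appendix A. Auxiliary material

Let $\tilde W\ge0$ be any weight function with $\mu_n(\tilde W)>0$. Since $|a/b-a|\le|1-b|$ for $0\le a\le b$,
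$$
\sup_H\left|\frac{\mu_n(\tilde W\mathbf 1_H)}{\mu_n(\tilde W)}-\mu(W_\theta\mathbf 1_H)\right|\le2\sup_H\big|\mu_n(\tilde W\mathbf 1_H)-\mu(W_\theta\mathbf 1_H)\big|. \tag{1}
$$

Every class $\mathcal F$ used below consists of functions $\min(ae^{\theta^Tx},s)\mathbf 1_H$ with $a>0$ and $s\in(0,\infty]$, or of indicators of intersections of two half-spaces. These classes are VC-subgraph, with index at most an absolute multiple of $d$. They have jointly Borel finite-dimensional parametrizations, so the suprema are universally measurable.

Write $\Delta(\mathcal F)=\sup_{g\in\mathcal F}|\mu_n(g)-\mu(g)|$, and let $F$ be an envelope of $\mathcal F$. By [vdVW96, Theorems 2.6.7 and 2.14.1],
$$
\mathbb E[\Delta(\mathcal F)]\le C\sqrt{d\,\mu(F^2)/n}. \tag{2}
$$
If $F\le b$ and $\mu(g^2)\le\sigma^2$ for all $g\in\mathcal F$, then [CCK14, Corollary 5.1] gives
$$
\mathbb E[\Delta(\mathcal F)]\le C\left(\sigma\sqrt{\frac{dL}n}+\frac{b\,dL}n\right),\qquad L=\log\Big(e+\frac{\mu(F^2)}{\sigma^2}\Big). \tag{3}
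$$
By Talagrand's inequality [Bou02], with probability at least $1-\delta$ the bound (3) holds for $\Delta(\mathcal F)$ itself, with $dL+\log(1/\delta)$ in place of $dL$. The constants in these three bounds are absolute.

The half-space depth is $D(x)=\inf\{\mu(H):x\in H\}$. Markov's inequality, applied to the half-space $\{W_\theta\ge W_\theta(x)\}$, gives
$$
W_\theta(x)D(x)\le1,\qquad W_\theta(x)^2D(x)\le M_\theta. \tag{4}
$$

Our minimax lower bounds use Le Cam's mixture method in the following form.

**Lemma 1.** *Let $\nu_0$ and $\nu_i=(1+h_i)\nu_0$, $1\le i\le J$, be laws with $\nu_0(h_ih_j)\le0$ for $i\ne j$ and $n\,\nu_0(h_i^2)\le\log(1+J)$. Suppose that $M_{\theta_i}\le m$ under both $\nu_0$ and $\nu_i$, and that the $\theta_i$-tilts of these two laws are at $\mathsf{KS}$ distance at least $2\eta$. Then every estimator has $\mathbb E[\mathcal E_{n,m}(\hat P)]\ge\eta/4$ under one of $\nu_0,\dots,\nu_J$.*

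*Proof.* The $\chi^2$ divergence of $J^{-1}\sum_i\nu_i^{\otimes n}$ from $\nu_0^{\otimes n}$ is
$$
J^{-2}\sum_{i,j}\big[(1+\nu_0(h_ih_j))^n-1\big]\le1.
$$
So their total variation distance is at most $1/2$. Let $E$ be the event that, for every $i$, $\hat P_{\theta_i}$ is at distance less than $\eta$ from the $\theta_i$-tilt of $\nu_0$. The error is at least $\eta$ on $E^c$ under $\nu_0$, and on $E$ under each $\nu_i$. Finally, $\nu_0^{\otimes n}(E^c)+J^{-1}\sum_i\nu_i^{\otimes n}(E)\ge1/2$. ∎

## Appendix B. Proofs for Section 2

*Proof of Proposition 1.* By convexity of $\log Z$, $M_{su}$ is nondecreasing as $s$ moves away from $0$ in either direction. Hence $\{s:su\in\Theta_m\}$ is an interval. By monotone convergence, it suffices to treat a compact subinterval $[s_-,s_+]$.

Let $F(x)=\max_{s\in[s_-,s_+]}W_{su}(x)$. If the maximum is attained at an interior point $s$, differentiation gives $u^Tx=\mathbb E[u^TX_{su}]$. Jensen's inequality then gives
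$$
\log W_{su}(x)=\mathbb E[\log W_{su}(X_{su})]\le\log M_{su}\le\log m.
$$
Put $D_u(x)=\min\{\mathbb P[u^TX\ge u^Tx],\mathbb P[u^TX\le u^Tx]\}$. As in (4), $F\le1/D_u$. Also $\mathbb P[D_u(X)\le y]\le2y$. Therefore
$$
\mu(F^2)\le M_{s_-u}+M_{s_+u}+\mu\big(\min(m,1/D_u)^2\big)\le2m+\int_0^m2y\cdot\frac2y\,dy=6m.
$$
Now apply (1) and (2). ∎

*Proof of Proposition 2.* Let $p_j$, $j\ge1$, be proportional to $j^{-3/2}$ with sum $1/2$. Put $a_j=\frac12\log(1/p_j)$, $u_1=1$ and $u_{j+1}=u_j/(2+2a_j)$. Let $U=0$ with probability $1/2$ and $U=u_j$ with probability $p_j$. Set $X=(U,U^2)$.

For $\theta_j=a_j(2/u_j,-1/u_j^2)$ we have
$$
\theta_j^TX=a_j\frac U{u_j}\Big(2-\frac U{u_j}\Big).
$$
This has its strict maximum $a_j$ at $U=u_j$, and it is at most $1$ at every other atom. Thus $Z(\theta_j)\ge1/2$ and $Z(2\theta_j)\le1+e^2$, so $M_{\theta_j}\le34$. The half-plane $H_j=\{\theta_j^Tx\ge a_j\}$ has tilted probability at most $2\sqrt{p_j}$.

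The probability that the sample contains no index $j>n^{3/2}$ is at most $e^{-cn^{1/4}}$, which is summable. Almost surely, such an index is therefore present for all large $n$. Under $\theta_j$ its unnormalized weight is $p_j^{-1/2}\ge n^{9/8}$, while the sample points outside $H_j$ have total weight at most $en$. So the estimated probability of $H_j$ tends to $1$, and the true probability tends to $0$. ∎

## Appendix C. Proofs for Section 3

A cap is the intersection of $K$ with a closed half-space. The wet part $K(\epsilon)$ is the union of all caps of $\lambda$-measure at most $\epsilon$. Put $w(\epsilon)=\lambda(K(\epsilon))$. We use three results from [BL88]; see also [Bár08]. They hold for $\epsilon\le\epsilon_0(d)$ and $m\ge m_0$.

- **(K1)** $v_K(m)\asymp m\,w(1/m)$.
- **(K2)** $w(a\epsilon)\le Ca^dw(\epsilon)$ for $a\ge1$.
- **(K3)** There are caps $Q_1,\dots,Q_J$ covering $K(\epsilon)$, and pairwise disjoint convex sets $Q_i'\subset Q_i$, with $\lambda(Q_i')\asymp\lambda(Q_i)\asymp\epsilon$.

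*Proof of the upper bound in Theorem 1.* Fix $\theta$, and translate $K$ so that $\theta^Tx$ is maximized at $0\in K$. Then $K\subset2K$, so
$$
\int_Ke^{2\theta^Tx}dx=2^{-d}\int_{2K}e^{\theta^Tx}dx\ge2^{-d}\int_Ke^{\theta^Tx}dx.
$$
For $\mu\in\mathcal P_K$ this gives $Z(2\theta)\ge cZ(\theta)$. Hence $\max_KW_\theta=1/Z(\theta)\le C_1M_\theta$.

Let $\mathcal F_s$ consist of the indicators of the sets $\{W_\theta\ge s\}\cap H$ with $\theta\in\Theta_m$, viewed as functions on $K$. By (1) and the layer cake formula,
$$
\mathcal E_{n,m}\le2\int_0^{C_1m}\Delta(\mathcal F_s)\,ds.
$$
Since $\mu(W_\theta\ge s)\le1/s$, we may apply (3) with $\sigma^2=1/s$, $b=1$ and $F=\mathbf 1_{K(2/s)}$. By (K1) and (K2),
$$
\mu(F^2)/\sigma^2\le2s\,w(2/s)\le C(m/s)^{d-1}v_K(m).
$$
Thus $L\le C\log v_K(m)+C\log(C_1m/s)$. Integrating over $s$ gives
$$
\mathbb E[\mathcal E_{n,m}]\le C\sqrt{\frac{m\log v_K(m)}n}+C\,\frac{m\log v_K(m)}n.
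$$
As $\mathcal E_{n,m}\le1$, the upper bound follows. ∎

*Proof of the lower bound in Theorem 1.* Let $Q$ be a cap of measure $q\in(0,1)$. After a translation, $Q=\{x\in K:\theta^Tx\ge-1\}$, where $\theta^Tx$ is maximized over $K$ at $0$. We call $\theta$ the tilt of $Q$. Convexity gives $\lambda(\theta^Tx\ge-y)\le y^dq$ for $y\ge1$. So for every $\mu\in\mathcal P_K$,
$$
Z(\theta)\asymp q,\qquad M_\theta\le\max_KW_\theta\le C/q,\qquad W_\theta\ge c/q\ \text{ on }Q. \tag{5}
$$

Apply (K3) with $\epsilon=C/m$, where $C\ge1$ is large enough that the tilts $\theta_i$ of the caps $Q_i$ lie in $\Theta_m$ for all $\mu\in\mathcal P_K$. By (K1), $J\ge cw(\epsilon)/\epsilon\ge cv_K(m)$. Hence $\log(1+J)\ge c\log v_K(m)$.

Choose a half-space $H_i$ that bisects $Q_i'$. For $0<\delta\le1/2$, let $h_i$ equal $\delta$ on $Q_i'\cap H_i$, $-\delta$ on $Q_i'\setminus H_i$, and $0$ elsewhere. Put $\nu_0=\lambda$ and $\nu_i=(1+h_i)\lambda\in\mathcal P_K$.

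Let $p,a,a'$ be the probabilities of $H_i$, $Q_i'\cap H_i$ and $Q_i'\setminus H_i$ under the $\theta_i$-tilt of $\lambda$. By (5), $a,a'\ge c$. Passing from $\nu_0$ to $\nu_i$ changes the tilted probability of $H_i$ by
$$
\frac{p+\delta a}{1+\delta a-\delta a'}-p=\delta\,\frac{a(1-p)+a'p}{1+\delta a-\delta a'}\ge c\delta.
$$
The $h_i$ have disjoint supports, and $\lambda(h_i^2)\le C\delta^2/m$. Lemma 1 therefore applies with $\delta=c\min\{1,\sqrt{m\log v_K(m)/n}\}$. ∎

## Appendix D. Proofs for Section 4

### D.1. Normalization and a density bound

We use two standard facts; see [LV07, Section 5] and [KS16, Section 3]. Let $p$ be a log-concave density with mean $\bar x$ and covariance $\Sigma$.

- **(L1)** With $y=\Sigma^{-1/2}(x-\bar x)$, we have $c\,\mathbf 1_{|y|\le c}\le\sqrt{\det\Sigma}\;p(x)\le Ce^{-c|y|}$.
- **(L2)** For $u\ne0$, the density of $u^Tx$ under $p$ is at most $C/\sqrt{u^T\Sigma u}$.

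The laws of $\mathcal E_{n,m}$ and $W^*(X)$ are invariant under invertible affine maps. In D.1–D.3 we may therefore assume that $X$ is centered, with covariance a small multiple of $I$ depending only on $d$. By (L1), this multiple can be chosen so that the density $f$ of $X$ satisfies
$$
\|f\|_\infty\asymp1,\qquad f(x)\le Ce^{-3|x|},\qquad \mathbb P[|X|>s]\le Ce^{-2s}. \tag{6}
$$
Jensen's inequality gives $Z(\theta)\ge1$, and (L1) gives $Z(\theta)\ge ce^{c|\theta|}$. Together these imply
$$
1+\log Z(\theta)\ge c|\theta|. \tag{7}
$$

For $\theta\in\Theta_m$, the vector $X_{2\theta}$ has the log-concave density $W_\theta^2f/M_\theta$. Let $\Sigma_\theta$ be its covariance, and put
$$
\tau_\theta=\max\{1,(\theta^T\Sigma_\theta\theta)^{1/2}\}.
$$
We call $\theta$ *narrow* if $\Sigma_\theta\preceq I$, and *wide* otherwise.

**Lemma 2.** *For every $\theta\in\Theta_m$ we have $W_\theta^2f\le Cm^2$. If $\theta$ is narrow and $W_\theta(x)\ge m$, then*
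$$
W_\theta(x)^2f(x)\le C\Big(\frac m{\tau_\theta}\Big)^2\exp\Big(-c|x|-\frac c{\tau_\theta}\log\frac{W_\theta(x)}m\Big).
$$

*Proof.* We drop the subscript $\theta$. Let $p=W^2f/M$, let $\bar x$ be its mean, and write $\|z\|=|\Sigma^{-1/2}z|$. Put $g_0=f/\|f\|_\infty$ and $g_1=p/\|p\|_\infty$. Since $\int\sqrt{fp}=M^{-1/2}\int Wf=M^{-1/2}$,
$$
\int\sqrt{g_0g_1}=\big(M\|f\|_\infty\|p\|_\infty\big)^{-1/2}. \tag{8}
$$
By (L1), the left side is at most $\int\sqrt{g_1}\le C/\|p\|_\infty$. Hence $\|p\|_\infty\le CM$, which proves the first claim.

Now suppose that $\theta$ is narrow. Put $w_0=(M\|p\|_\infty/\|f\|_\infty)^{1/2}$, so that $w_0\le Cm$. The function $Y=\log(W/w_0)$ is affine with gradient $\theta$, and $g_1=e^{2Y}g_0$. As $g_0,g_1\le1$, we have $\sqrt{g_0g_1}\le e^{-|Y|}$. By (L1) and (6), there is $a=a(d)>0$ such that
$$
\sqrt{g_0g_1}(z)\le(g_0g_1)^{1/4}(z)\,e^{-|Y(z)|/2}\le C\exp\big(-2a(|z|+\|z-\bar x\|+|Y(z)|)\big). \tag{9}
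$$

Let $\phi(z)=|z|+|Y(z)|/\tau$. Narrowness gives $|z|\le\|z\|$, and the definition of $\tau$ gives $|\theta^Tz|\le\tau\|z\|$. Therefore
$$
|\phi(z)-\phi(\bar x)|\le2\|z-\bar x\|. \tag{10}
$$
In particular, $|z|+\|z-\bar x\|+|Y(z)|\ge\phi(\bar x)/2$. Applying this to half of the exponent in (9), we get
$$
\int\sqrt{g_0g_1}\le Ce^{-a\phi(\bar x)/2}\int e^{-a\|z-\bar x\|-a|Y(z)|}\,dz\le Ce^{-a\phi(\bar x)/2}\,\frac{\sqrt{\det\Sigma}}\tau.
$$
For the last step, substitute $z=\bar x+\Sigma^{1/2}y$. If $\tau>1$, then $Y$ has a gradient of length $\tau$ in the variable $y$, and we integrate first in that direction. If $\tau=1$, we discard the factor involving $Y$.

Since $\sqrt{\det\Sigma}\le C/\|p\|_\infty$, comparison with (8) gives $\|p\|_\infty\le CM\tau^{-2}e^{-a\phi(\bar x)}$. By (L1) and (10),
$$
p(x)\le C\|p\|_\infty e^{-c\|x-\bar x\|}\le CM\tau^{-2}e^{-c\phi(x)}.
$$
Finally, $W^2f=Mp$ and $|Y(x)|\ge\log(W(x)/m)-C$. ∎

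### D.2. Level sets of the envelope

Part (b) of the next lemma adapts the projection onto a surrounding sphere used in [Dud74, BI75].

**Lemma 3.** *Let $\beta,S,t\ge1$, and let $\Gamma\subset\Theta_m$ be a nonempty set of tilts with $\beta\le|\theta|<2\beta$. Put*
$$
T=\Big\{x:\ |x|\le S,\ \ t<\sup_{\theta\in\Gamma}W_\theta(x)\le et\Big\}.
$$

(a) *The volume of $T$ is at most $CS^d/\beta$.*

(b) *The set $T$ is covered by at most $C(\beta S)^{(d-1)/2}$ sets of the form*
$$
Q=\big\{x:\ |x-y|\le4\sqrt{S/\beta},\ \ e^{-5}t\le W_\theta(x)\le et\big\},\qquad y\in T,\ \theta\in\Gamma.
$$

*Proof.* (a) Let $x\in T$, $\theta\in\Gamma$ and $0\le h\le1$. By (7),
$$
\log W_\theta((1-h)x)=(1-h)\log W_\theta(x)-h\log Z(\theta)\le1+\log t-ch\beta.
$$
So $(1-h)x\notin T$ when $h\ge1/(c\beta)$. Each ray from the origin therefore meets $T$ in a set of diameter at most $CS/\beta$. Integration in polar coordinates proves (a).

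(b) For $x\in T$, choose $\theta_x\in\Gamma$ with $W_{\theta_x}(x)>t$, and let $u_x=\theta_x/|\theta_x|$. There is $\rho_x\in[2S,4S]$ such that $z_x=x+\rho_xu_x$ has norm $3S$. Put $h=\sqrt{S/\beta}$, and partition the sphere of radius $3S$ into at most $C(\beta S)^{(d-1)/2}$ pieces of diameter at most $h$.

Suppose that $z_x$ and $z_y$ lie in the same piece. Put $\xi=u_x^T(x-y)$ and $\xi'=u_y^T(y-x)$. Since $W_{\theta_x}(y)\le et<eW_{\theta_x}(x)$, we have $\xi\ge-1/\beta$, and so $\rho_x\xi\ge-4h^2$. Likewise $\rho_y\xi'\ge-4h^2$. Moreover,
$$
|x-y|^2+\rho_x\xi+\rho_y\xi'=(z_x-z_y)^T(x-y)\le h|x-y|.
$$
It follows that $|x-y|\le4h$, and that $\rho_y\xi'\le h^2/4+4h^2\le5h^2$. Hence
$$
\theta_y^T(y-x)\le2\beta\cdot\frac{5h^2}{2S}=5,
$$
so $W_{\theta_y}(x)\ge e^{-5}t$. Choosing one $y$ for each occupied piece, with $\theta=\theta_y$, gives the cover. ∎

### D.3. Proof of Proposition 3

Write $\ell=\log(et/m)$. By (4), $W^*$ is finite on the interior of the support, and hence almost surely. It is therefore enough to prove the stated bound for $\mu(t<W^*\le et)$, and then to sum over the levels $t,et,e^2t,\dots$.

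By (6), the region $|x|>\log t$ has probability at most $C/t^2$. On its complement, tilts with $|\theta|<1$ satisfy $W_\theta(x)\le e^{|x|}\le t$, so they can be ignored.

We divide the remaining tilts into classes. For each dyadic $\beta$, the wide tilts with $\beta\le|\theta|<2\beta$ form one class. The narrow tilts with $\beta\le|\theta|<2\beta$ are divided further according to the dyadic $\tau$ with $\tau\le\tau_\theta<2\tau$. If $|x|\le\log t$ and $t<W^*(x)\le et$, then $t<\sup_\Gamma W_\theta(x)\le et$ for some class $\Gamma$.

Each set $Q$ in Lemma 3(b) satisfies
$$
t^2\mu(Q)\le e^{10}\mu(W_\theta^2\mathbf 1_Q)\le Cm\,\mathbb P[X_{2\theta}\in Q]. \tag{11}
$$

*Narrow classes.* On $Q$, the function $\theta^Tx$ takes values in an interval of length $6$. By (L2), $\mathbb P[X_{2\theta}\in Q]\le C/\tau$.

For dyadic $S$, let $T_{\beta,\tau,S}$ be the part of the set $T$ of Lemma 3 on which $|x|>S/2$; for $S=1$ we keep all of $T$. We bound its measure in two ways: by Lemma 3(b) and (11), and by Lemmas 3(a) and 2. This gives
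$$
t^2\mu(T_{\beta,\tau,S})\le CS^d\min\left\{\frac m\tau\,\beta^{(d-1)/2},\ \Big(\frac m\tau\Big)^2\frac{e^{-cS-c\ell/\tau}}\beta\right\}.
$$
For any $a,b>0$, splitting the sum at $\beta=(b/a)^{2/(d+1)}$ shows that
$$
\sum_{\beta\text{ dyadic}}\min\{a\beta^{(d-1)/2},\,b/\beta\}\le Ca^{1-\gamma}b^\gamma.
$$
Therefore
$$
t^2\sum_{\beta,\tau,S}\mu(T_{\beta,\tau,S})\le C\sum_{\tau,S\text{ dyadic}}S^de^{-c\gamma S}\Big(\frac m\tau\Big)^{1+\gamma}e^{-c\gamma\ell/\tau}\le C\Big(\frac m\ell\Big)^{1+\gamma}.
$$

*Wide classes.* Let $T_\beta$ be the set of Lemma 3 with $S=\log t$. Now $X_{2\theta}$ has variance greater than $1$ in some unit direction, and $Q$ has diameter at most $8\sqrt{S/\beta}$. By (L2), $\mathbb P[X_{2\theta}\in Q]\le C\sqrt{S/\beta}$. The same two arguments, with the first claim of Lemma 2, give
$$
t^2\mu(T_\beta)\le CS^d\min\{m\beta^{(d-2)/2},\,m^2/\beta\}.
$$
Splitting at $\beta=m^{2/d}$, we find that the sum over dyadic $\beta$ is at most $CS^dm^{2-2/d}\log m$. As $m\le t$, this completes the proof. ∎

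### D.4. The upper bound in Theorem 2(a)

Write $N=N(m)$. We may assume that $m\ge m_0$ and $N\le n\le m^3$, since otherwise the bound follows from $\mathcal E_{n,m}\le1$.

Put $t_0=\sqrt{nN}$, so that $m^{1+\gamma/2}\le t_0\le m^3$. For $t\ge t_0$ we have $\log(et/m)\ge c\log m$. Proposition 3 gives
$$
\mathbb E\max_{i\le n}W^*(X_i)\le t_0+n\int_{t_0}^\infty\mu(W^*>t)\,dt\le t_0+\frac{Cn}{t_0}\Big[N+m^{2-2/d}(\log t_0)^{d+1}\Big]\le Ct_0. \tag{12}
$$

Next let $B=m^{\gamma/4}\sqrt{nm}$ and $\mathcal F=\{\min(W_\theta,B)\mathbf 1_H:\theta\in\Theta_m\}$, with $H$ ranging over half-spaces. By (3), with $\sigma^2=m$ and $F=B$,
$$
\mathbb E[\Delta(\mathcal F)]\le Cm^{\gamma/4}\sqrt{m/n}\,\log m\le C\sqrt{N/n}. \tag{13}
$$
The bias from this truncation is $\mu((W_\theta-B)_+)\le m/B\le\sqrt{m/n}$.

We claim that there is $k=k(d)$ such that, with probability at least $1-C/n$, no set $\{W_\theta>B\}$ with $\theta\in\Theta_m$ contains $k$ or more sample points. We use double sampling, as in [KPW92].

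Each such set has measure at most $m/B^2=1/(nm^{\gamma/2})$. It is therefore missed by $n'=\lfloor nm^{\gamma/2}/2\rfloor$ further independent points with probability at least $1/2$. So the probability of the exceptional event is at most twice the probability that some open half-space contains at least $k$ of the $n+n'$ points, all of them among the first $n$.

Half-spaces select at most $(n+n'+1)^{d+1}\le Cm^{4(d+1)}$ subsets of these points. Under a uniformly random ordering, a subset of size at least $k$ lies among the first $n$ points with probability at most $(n/(n+n'))^k\le(2m^{-\gamma/2})^k$. By exchangeability, the claim holds as soon as $k\gamma/2\ge4(d+1)+3$.

Outside the exceptional event, (1) gives
$$
\mathcal E_{n,m}\le2\Big(\Delta(\mathcal F)+\frac mB+\frac kn\max_{i\le n}W^*(X_i)\Big).
$$
By (12) and (13), $\mathbb E[\mathcal E_{n,m}]\le C\sqrt{N/n}$. ∎

### D.5. Lower bounds and the end of the proof of Theorem 2

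**Lemma 4.** *Suppose that $\mu(A)\le1/2$, and that a measurable map $\theta:A\to\Theta_m$ satisfies $W_{\theta(x)}(x)\ge t$ for all $x\in A$. Then*
$$
\mathbb E[\mathcal E_{n,m}]\ge\big(1-e^{-n\mu(A)}\big)\Big(\frac t{t+2n}-\frac mt\Big).
$$

*Proof.* We may assume that the last factor is positive. The sample meets $A$ with probability at least $1-e^{-n\mu(A)}$. Condition on the first index $i$ with $X_i\in A$, and on $X_i$. Put $\theta=\theta(X_i)$ and $H=\{W_\theta\ge t\}$.

Each other point has conditional law $\mu$ or $\mu(\cdot\mid A^c)$. The sum $G$ of their weights $W_\theta(X_j)$ thus has conditional mean at most $2n$. The estimator gives $H$ mass at least $t/(t+G)$, whose conditional mean is at least $t/(t+2n)$ by Jensen's inequality. The true mass is $\mu(W_\theta\mathbf 1_H)\le m/t$. ∎

We now make the example of Section 4 precise. Given $\psi_0\ge0$ and $m\le t\le m^3$, define
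$$
b=\frac{\kappa m}{\log m},\qquad\beta=(be^{-\psi_0})^{2/(d+1)},\qquad s=\log\frac t{\kappa b}, \tag{14}
$$
where $\kappa=\kappa(d)$ is a small constant fixed in the next proof. For large $m$ we have $1\le s\le4\log m$. For fixed $\psi_0$, we have $\beta\to\infty$ and $s/\beta\to0$ as $m\to\infty$.

**Lemma 5.** *Let $m$ be sufficiently large in terms of $d$ and $\psi_0$, and let $1\le r<r+s/\beta\le2$. Let $\psi:[0,\infty)\to[0,\infty]$ be convex, zero on $[0,1]$ and infinite on $(2,\infty)$, with $\psi(r)=\psi_0$. Suppose that its slope is*

- *at most $\beta/2$ before $r$,*
- *equal to $2\beta$ on $(r,r+s/\beta)$,*
- *at least $3\beta$ afterwards, wherever $\psi$ is finite.*

*Then the log-concave law with density proportional to $e^{-\psi(|x|)}$ satisfies the hypotheses of Lemma 4 for a set $A$ with $\mu(A)\ge ce^{-\gamma\psi_0}N(m)/t^2$.*

*Proof.* The normalizing constant of the density is of order one. The integral of $e^{\eta^Tx}$ over the sphere $|x|=\rho$ has order
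$$
\rho^{d-1}(1+|\eta|\rho)^{-(d-1)/2}e^{|\eta|\rho}.
$$
For $|\eta|\ge1$, this is at most $C|\eta|^{-(d-1)/2}e^{|\eta|\rho}$ when $\rho\le2$, and it is of that order when $1\le\rho\le2$.

The function $\beta\rho-\psi(\rho)$ is maximal at $r$. It decreases at rate at least $\beta/2$ on both sides of $r$, and at rate exactly $\beta$ on $[r,r+1/\beta]$. The function $2\beta\rho-\psi(\rho)$ is constant on $[r,r+s/\beta]$ and decreases at rate at least $\beta$ away from that interval. Hence, for $|\theta|=\beta$,
$$
Z(\theta)\asymp\beta^{-(d+1)/2}e^{\beta r-\psi_0}=\frac{e^{\beta r}}b,\qquad Z(2\theta)\asymp\frac{se^{2\beta r}}b,\qquad M_\theta\asymp sb.
$$
The constants here do not depend on $\kappa$.

Let $A=\{r+(s-1)/\beta\le|x|\le r+s/\beta\}$ and $\theta(x)=\beta x/|x|$. On $A$ we have $W_{\theta(x)}(x)\ge cbe^s=ct/\kappa$ and $M_{\theta(x)}\le C\kappa m$. Fix $\kappa$ so small that the first quantity is at least $t$ and the second is at most $m$. Finally,
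$$
\mu(A)\asymp\frac{e^{-\psi_0-2s}}\beta=\frac{\kappa^2e^{-\gamma\psi_0}b^{1+\gamma}}{t^2}.
$$
This gives the stated lower bound, and also $\mu(A)\le C/\beta\le1/2$. ∎

*Proof of the lower bound in (a).* For bounded $m$, the sample size is bounded as well. The tilt $\theta=0$ then suffices, since a discrete law with atoms of mass $1/n$ is at distance at least $1/(2n)$ from a law with a density.

For large $m$, take $r=1$, $\psi_0=0$ and $\psi=\infty$ beyond $1+s/\beta$. By Lemmas 4 and 5, for every $t\in[m,m^3]$,
$$
\sup_{\mu\text{ log-concave}}\mathbb E[\mathcal E_{n,m}]\ge\big(1-e^{-cnN/t^2}\big)\Big(\frac t{t+2n}-\frac mt\Big). \tag{15}
$$
If $n\ge N$, take $t=\sqrt{nN}$. The first factor is a positive constant. The second is at least $(\frac13-\frac mN)\sqrt{N/n}\ge\frac16\sqrt{N/n}$. If $m\le n<N$, take $t=4n$, and both factors are bounded below. ∎

*Proof of (b).* Note that $\mathcal E_{n,m}$ is nondecreasing in $m$, and that $cm\le N(m)\le m^2$.

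Suppose that $n/N(m_n)\to\infty$. Then eventually $n\ge m_n$. Part (a), applied with $m=\max(m_n,n^{1/3})$, shows that the error tends to $0$.

Suppose instead that $n/N(m_n)$ is bounded along a subsequence. Put $m=\min(m_n,n)$. Along this subsequence $m\to\infty$, the ratio $n/N(m)$ is bounded, and eventually $m\le n\le m^3$. By (a), the error stays bounded away from $0$.

If $n/N(m_n)\to0$, then also $n/N(m)\to0$. Taking $t=n(N(m)/n)^{1/4}$ in (15) makes both factors tend to $1$. ∎

*Proof of (c).* Decreasing $\omega$ if necessary, assume that $\omega(m)\le\log m$. We construct $\psi$ inductively, starting from $\psi=0$ on $[0,r_1]$ with $r_1=1$.

Suppose that $\psi$ is defined on $[0,r_j]$. For an integer $m_j$ still to be chosen, put
$$
n_j=\lceil N(m_j)/\omega(m_j)\rceil,\qquad t_j=n_j\,\omega(m_j)^{1/4}.
$$
Define $\beta_j$ and $s_j$ by (14), with $\psi_0=\psi(r_j)$. Choose $m_j\ge j$ large enough for Lemma 5, and so large that
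$$
m_j\le n_j\le t_j\le m_j^3,\qquad \frac{s_j}{\beta_j}\le2^{-j},\qquad e^{-\gamma\psi(r_j)}\omega(m_j)^{1/2}\ge j,
$$
and $\beta_j\ge4\beta_{j-1}$ if $j\ge2$. Extend $\psi$ with slope $2\beta_j$ up to $r_{j+1}=r_j+s_j/\beta_j$. Finally, set $\psi=\infty$ from $\lim_jr_j\le2$ onwards.

The resulting function is convex and satisfies the hypotheses of Lemma 5 for every $j$. The corresponding sets $A_j$ have $n_j\mu(A_j)\ge cj$. Also $t_j/n_j\to\infty$ and $m_j/t_j\to0$. Lemma 4 gives $\mathbb E[\mathcal E_{n_j,m_j}]\to1$. ∎

## Appendix E. Proofs for Section 5

*Proof of Theorem 3(a).* All constants in this proof are absolute. Put $\eta=\sqrt{k/n}$, $b=2/\eta$ and $h_\theta=W_\theta/\sqrt{M_\theta}$, so that $\mu(h_\theta^2)=1$. Let $\mathcal F$ consist of the functions $\min(h_\theta,s)\mathbf 1_H$ with $M_\theta<\infty$ and $0<s\le b$. By (4), it has the envelope $F=\min(D^{-1/2},b)$.

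We compare depth with convex hulls as in [BL88, BFG+20]. A point $x$ lies outside the convex hull of $i$ sample points with probability at least $(1-D(x))^i$. Hence
$$
V_n\ge\mathbb E\sum_{i=0}^{n-1}(1-D(X))^i\ge(1-e^{-1})\,\mathbb E\min\{n,1/D(X)\}.
$$
Since $b^2\le4n$, we get $\mu(F^2)\le7V_n$. By the high probability form of (3) and the assumption on $k$, we have $\Delta(\mathcal F)\le\eta/4$ with probability at least $1-\delta$. We work on this event.

Fix $\theta$, write $h=h_\theta$, and let $\hat s$ be the $k$-th largest of the values $h(X_i)$. Note that $\mu((h-s)_+)\le\mu(h^2)/(4s)=1/(4s)$ for $s>0$.

We first show that $\hat s\le b$. Otherwise, the function $\min(h,b)-\min(h,b/2)$ has empirical mean at least $kb/(2n)=\eta$. Its true mean is at most $1/(2b)=\eta/4$. These two means differ by at most $2\Delta(\mathcal F)\le\eta/2$, which is a contradiction.

Thus $\min(h,\hat s)$ and $\min(h,b)$ differ at no more than $k$ sample points, and by at most $b$ at each. For every $H$,
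$$
\big|\mu_n(\min(h,\hat s)\mathbf 1_H)-\mu(h\mathbf 1_H)\big|\le\frac{kb}n+\Delta(\mathcal F)+\frac1{4b}\le3\eta.
$$
Multiplying by $\sqrt{M_\theta}$ and applying (1) completes the proof. ∎

*Proof of Theorem 3(b).* We remove caps from a ball, a standard construction in set and density estimation; see [KS16]. Let $\nu_0$ be uniform on the unit ball, and put $\epsilon=e^2/m$. A cap of measure $\epsilon$ has angular radius of order $\epsilon^{1/(d+1)}$. So there are $J\ge cm^\gamma$ disjoint caps $Q_1,\dots,Q_J$ of measure $\epsilon$.

Let $\nu_i$ be uniform on the ball with $Q_i$ removed. Then $\nu_i=(1+h_i)\nu_0$, where $h_i=(\epsilon-\mathbf 1_{Q_i})/(1-\epsilon)$. We have $\nu_0(h_ih_j)<0$ for $i\ne j$, and $\nu_0(h_i^2)=\epsilon/(1-\epsilon)$. Hence $n\,\nu_0(h_i^2)\le\log(1+J)$ when $n\le cm\log m$.

Let $\theta_i$ be the tilt of $Q_i$, and use the translated coordinates of Appendix C. For large $m$, the slab $\{-2\le\theta_i^Tx<-1\}$ has probability at least $\epsilon$ under both $\nu_0$ and $\nu_i$. Under both laws, therefore,
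$$
M_{\theta_i}\le1/Z(\theta_i)\le e^2/\epsilon=m.
$$
By (5), the $\theta_i$-tilt of $\nu_0$ gives mass at least $c$ to the half-space defining $Q_i$. The $\theta_i$-tilt of $\nu_i$ gives it mass zero. Lemma 1 completes the proof. ∎
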